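\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pe}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rsub}{\hat\partial}
\newcommand{\hsub}{\partial^{\infty}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Generalized subdifferentials of spectral functions of hyperbolic polynomials and a characterization of Euclidean Jordan algebras}
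\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric functions of the roots of a real-rooted polynomial whose coefficients are analytic in several parameters. This includes the spectral functions of all hyperbolic polynomials. We introduce a substitute for Jordan frames and use it to obtain inner and outer estimates for generalized subdifferentials. For convex spectral functions of an arbitrary hyperbolic polynomial, we obtain exact formulae for the subdifferential and the conjugate, with no isometry assumption and no qualification condition. Our main result is a local converse to the transfer theorem of Louren\c{c}o and Takeda. If, at a single point, the approximate subdifferential of every spectral function is determined by that of the inducing symmetric function, then near that point the polynomial is the characteristic polynomial of a Euclidean Jordan algebra, composed with an analytic submersion. We also characterize the points at which Kurdyka--{\L}ojasiewicz (KL) exponents transfer.
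\end{abstract}

\section{Introduction}

Let $U$ be a connected open subset of a finite dimensional real vector space $V$, and let
\[
p(y,t)=t^r+a_1(y)t^{r-1}+\cdots+a_r(y),
\]
where the $a_k:U\to\R$ are real analytic and not all constant. We call $p$ a \emph{hyperbolic family} if, for every $y\in U$, all roots of $p(y,\cdot)$ are real. These roots, written $\lambda_1(y)\geq\cdots\geq\lambda_r(y)$, are the \emph{eigenvalues} of $y$. A function $f:\R^r\to[-\infty,+\infty]$ that is \emph{symmetric}, meaning invariant under permutations, induces the \emph{spectral function}
\[
F(y)=f(\lambda(y)).
\]
There are three basic examples.
\begin{enumerate}[label=$(\arabic*)$]
\item $p(y,t)=\det(te-y)$ on a Euclidean Jordan algebra with identity $e$.
\item $p(y,t)=h(te-y)$ on $U=V$, where $h$ is a homogeneous polynomial of degree $r$ with $h(e)=1$. The roots are real exactly when $h$ is \emph{hyperbolic} with respect to $e$.
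\item $p(y,t)=\det(tI-A(y))$, where $A$ is an analytic family of matrices with real spectrum, symmetric or not.
\end{enumerate}

In the first example, Louren\c{c}o and Takeda \cite{LT} proved that the generalized subgradients of $F$ at $x$ are the elements $\sum_i d_ic_i$, where $d$ is a subgradient of $f$ at $\lambda(x)$ and $[c_1,\dots,c_r]$ is a Jordan frame for $x$. The second example is the setting of hyperbolic programming. Convexity still passes from $f$ to $F$ there \cite{BGLS}, but in general there is no Jordan product, no useful symmetry group and no determinantal representation \cite{Br}.

This raises two questions. How much of the transfer formula survives without the algebra? Is there anything besides Euclidean Jordan algebras for which all of it survives?

To state the answers, we define a \emph{frame} at $x$ to be a limit of derivatives of $\lambda$ at generic points tending to $x$, with the rows that belong to equal eigenvalues listed in any order. A frame is thus a linear map $L=(c_1,\dots,c_r):V\to\R^r$. Writing $\J(x)$ for the set of frames at $x$, we put
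\[
T_x(C)=\Big\{L^*d=\sum_{i=1}^r d_ic_i \;\Big|\; L\in\J(x),\ d\in C\Big\},\qquad C\subseteq\R^r.
\]
For a subdifferential $\Diamond$, the formula under study is
\begin{equation}\label{eq:T}
\Diamond F(x)=T_x\big(\Diamond f(\lambda(x))\big). \tag{Transfer}
\end{equation}

\subsection{Previous works}

Lewis \cite{Le} proved the transfer formula for real symmetric matrices, and Drusvyatskiy and Paquette \cite{DP} gave a short proof based on Moreau envelopes. Building on results of Baes \cite{Ba}, Louren\c{c}o and Takeda \cite{LT} covered all Euclidean Jordan algebras and showed that KL-exponents transfer as well. B\`ui, B\`ui and Clason \cite{BBC} extended the subdifferential formulae to spectral decomposition systems. Jeong and Gowda \cite{JG} treated conjugates and convex subdifferentials in Fan--Theobald--von Neumann systems.

All these settings come with an inner product for which a sharp trace inequality holds. For hyperbolic polynomials, Bauschke, G\"uler, Lewis and Sendov \cite{BGLS} computed conjugates and convex subdifferentials under an assumption of the same kind, namely that the polynomial is \emph{isometric}. We are not aware of earlier formulae without it, nor of a converse that starts from the subdifferentials alone.

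More is known about the eigenvalues themselves. They are locally Lipschitz by Bronshtein's theorem \cite{Bro}; see also the survey \cite{PR}. Gurvits \cite{Gu} and Serre \cite{Se} proved Lidskii-type inequalities for hyperbolic polynomials. Plaumann, Sinn and Weis \cite{PSW} described the dual of a hyperbolicity cone as a closed convex hull of normals to the hypersurface. For families of symmetric matrices, transversality is the classical sufficient condition for reducing local questions to the full matrix space; see Shapiro and Fan \cite{SF}.

\subsection{Contributions of this work}

There are three contributions. The first is a calculus for every hyperbolic family (Theorem~\ref{th:general}). One inclusion in \eqref{eq:T} always holds for regular subgradients. The other holds for approximate and horizon subgradients under a qualification condition that is automatic for Lipschitz functions. For hyperbolic polynomials and closed convex $f$, equality holds unconditionally, and so does a formula for $F^*$ (Theorem~\ref{th:convex}). No convex hull is needed: each subgradient is a combination of the $r$ members of one frame.

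The second contribution is our main result, Theorem~\ref{th:main}. It shows that the following properties of a point $x$ are equivalent.
\begin{itemize}
\item There is some rule, of whatever form, that determines $\partial F(x)$ from $\partial f(\lambda(x))$ for all continuous symmetric $f$.
\item Near $x$ we have $p(y,t)=\det(te-\Phi(y))$, where $\Phi$ is an analytic submersion into a Euclidean Jordan algebra.
\item The formula \eqref{eq:T} holds near $x$ for all symmetric $f$.
\end{itemize}
Thus, up to analytic coordinates and redundant variables, the theorem of \cite{LT} is the only exact transfer theorem for hyperbolic families, even locally. Every Euclidean Jordan algebra occurs, including the non-simple and the exceptional ones. The inner product, the Jordan product and the determinantal representation are all constructed in the proof.

The third contribution is that KL-exponents transfer at $x$ if and only if every frame at $x$ is linearly independent (Theorem~\ref{th:kl}). An example shows that this condition is strictly weaker.

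Section~\ref{sec:prel} collects background material and Section~\ref{sec:hyp} constructs the frames. Sections~\ref{sec:trans}, \ref{sec:conv} and \ref{sec:kl} contain the three contributions in order.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We fix a Euclidean norm on $V$ and use the standard one on $\R^r$. The set of vectors with nonincreasing entries is $\R^r_\geq$, the sorted version of $v$ is $v^\downarrow$, and $\one=(1,\dots,1)$. The group of permutation matrices fixing $u$ is $\Pe(u)$. Derivatives and subgradients of functions on $V$ are elements of the dual space $V^*$.

\subsection{Generalized subdifferentials}

We follow \cite[Chapter 8]{RW} and consider subdifferentials only where the function is finite. We write $s\in\rsub F(x)$, and call $s$ a \emph{regular subgradient}, if
\[
F(x+z)\geq F(x)+s(z)+o(\norm z).
\]
Consider sequences with $x_n\to x$, $F(x_n)\to F(x)$ and $s_n\in\rsub F(x_n)$. The limits of the $s_n$ form the \emph{approximate subdifferential} $\partial F(x)$. The limits of the $t_ns_n$ with $t_n\downarrow0$ form the \emph{horizon subdifferential} $\hsub F(x)$. The Clarke subdifferential is denoted by $\partial_C$. For locally Lipschitz $F$, we have $\partial_CF(x)=\conv\partial F(x)$ and $\hsub F(x)=\{0\}$.

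If $f$ is symmetric, then $\rsub f(Pv)=P\rsub f(v)$ for every permutation matrix $P$. If $s\in\rsub F(x)$, there is a $C^1$ function $\varphi$ with $\varphi(x)=F(x)$, $D\varphi(x)=s$ and $\varphi<F$ on a punctured neighbourhood of $x$ \cite[Proposition 8.5]{RW}.

\subsection{Euclidean Jordan algebras}

Our reference is \cite{FK}. A Euclidean Jordan algebra $\E$ is a finite dimensional commutative real algebra with an identity $e$ and an inner product, in which the multiplication operators $M_a:b\mapsto a\circ b$ are self-adjoint and satisfy $M_aM_{a^2}=M_{a^2}M_a$. Its rank $r$ is the largest degree of a minimal polynomial. A Jordan frame is a list of $r$ nonzero, mutually orthogonal idempotents with sum $e$.

Every element can be written $a=\sum_i\alpha_ic_i$ for some Jordan frame. We put $\lambda_\E(a)=\alpha^\downarrow$, $\tr a=\sum_i\alpha_i$ and $\det a=\prod_i\alpha_i$, and we use the inner product $\tr(a\circ b)$. If the $\alpha_i$ are distinct, their gradients with respect to $a$ are the $c_i$. In general $\nabla\det(a)=\sum_i(\prod_{k\neq i}\alpha_k)c_i$. Hence
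\begin{equation}\label{eq:adj}
a\circ\nabla\det(a)=\det(a)\,e,
\end{equation}
and $\nabla\det(a)=0$ exactly when $0$ is a multiple eigenvalue of $a$.

\begin{theorem}[Louren\c{c}o and Takeda, Theorems 17 and 21 in \cite{LT}]\label{th:LT}
Let $f$ be symmetric, let $a\in\E$, and suppose that $f$ is finite at $u=\lambda_\E(a)$. For $\Diamond\in\{\rsub,\partial,\hsub\}$, the set $\Diamond(f\circ\lambda_\E)(a)$ consists of the elements $\sum_id_ic_i$, where $d\in\Diamond f(u)$ and $[c_1,\dots,c_r]$ is a Jordan frame with $a=\sum_iu_ic_i$. The same holds for $\partial_C$ if $f$ is locally lower semicontinuous at $u$.
\end{theorem}

We also need a fact about determinantal ideals. It is classical for matrices, and we derive it in a form that covers non-simple algebras.

\begin{lemma}[Division by the gradient of the determinant]\label{lem:div}
If a real polynomial $R$ on $\E$ vanishes wherever $\nabla\det$ does, then $R=\ip{\nabla\det}{\xi}$ for some polynomial map $\xi:\E\to\E$.
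\end{lemma}
\begin{proof}
Consider first a simple algebra of rank $n$. Fix a Jordan frame $[c_1,\dots,c_n]$ and let $\Delta_0=1,\Delta_1,\dots,\Delta_n=\det$ be the principal minors. The derivative of $\det$ along $c_n$ is $\Delta_{n-1}$. Let $G$ be the identity component of the automorphism group of the cone of squares. Its elements multiply $\det$ by constants. By \cite[Theorem XI.2.4]{FK}, the complex polynomials on the algebra form a direct sum of mutually inequivalent irreducible $G$-modules, generated by the monomials in $\Delta_1,\dots,\Delta_n$.

Taking tensor products gives the same description for $\E$. Here $G$ is the product of the groups of the simple factors, and the generators are the monomials in the principal minors of all the factors.

Let $I$ be the ideal of complex polynomials vanishing on $\{a\in\E\mid\nabla\det(a)=0\}$. Let $I'$ be the ideal generated by the partial derivatives of $\det$. Both are $G$-invariant, so it suffices to show that each monomial $\Delta\in I$ lies in $I'$.

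Let $k_l$ be the largest order of a minor of the $l$-th factor occurring in $\Delta$, with $k_l=0$ if there is none. Add up the first $k_l$ idempotents of each factor. The result has rank $\sum_lk_l$, and $\Delta$ equals $1$ there. Since $\Delta\in I$, we get $\sum_lk_l\geq r-1$. So $\Delta$ is divisible either by a directional derivative of $\det$ or by $\det$ itself, which lies in $I'$ by Euler's identity. Thus $I\subseteq I'$, and we finish by taking real parts.
\end{proof}

\subsection{Analytic functions}

We use three standard results on real analytic germs.
\begin{description}
\item[{\L}ojasiewicz inequality \cite{Lo}.] If $g(0)=0$, there are $\theta\in(0,1)$ and $C>0$ with $|g|^\theta\leq C\norm{Dg}$ near $0$.
\item[Splitting lemma.] Suppose that $g(z,w)=\norm z^2+O(\norm{(z,w)}^3)$. Then an analytic change of coordinates tangent to the identity turns $g$ into $\norm z^2+\gamma(w)$, where $\gamma(w)=O(\norm w^3)$. This is the Morse lemma with parameters.
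\item[Artin approximation \cite{Ar}.] Suppose that a finite analytic system $H(y,\psi)=0$ has a formal power series solution $\psi(y)$ without constant term. Then it has a convergent solution that agrees with the formal one to any prescribed order.
\end{description}

\section{Hyperbolic families}\label{sec:hyp}

The map $\lambda$ is continuous. Let $U_0$ be the set where the number of distinct eigenvalues takes its largest value $\ell$. The complement of $U_0$ is the zero set of the nonzero analytic function
\[
\sum_{|I|=\ell}\ \prod_{i,k\in I,\ i<k}(\lambda_i-\lambda_k)^2,
\]
so $U_0$ is open and dense. On $U_0$ the multiplicities are locally constant and $\lambda$ is analytic.

\subsection{The directional derivative of the eigenvalue map}

Throughout the paper, $x\in U$ and $u=\lambda(x)$. Let $\sigma_1>\cdots>\sigma_m$ be the distinct entries of $u$. The \emph{blocks} are the sets $B_j=\{i\mid u_i=\sigma_j\}$, and $r_j=|B_j|$. Define
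\[
\Pi_{j,k}(y)=\sum_{i\in B_j}(\lambda_i(y)-\sigma_j)^k,\qquad
p_j(y,t)=\prod_{i\in B_j}\big(t-(\lambda_i(y)-\sigma_j)\big),
\]
and $\rho(y)=\norm{\lambda(y)-u}$. By the residue theorem, the $\Pi_{j,k}$ are analytic near $x$. The same follows for every symmetric polynomial in the eigenvalues of one block.

The function $\rho^2=\sum_j\Pi_{j,2}$ is analytic near $x$, nonnegative, and zero at $x$. Hence $\rho(x+z)=O(\norm z)$, and therefore
\[
\Pi_{j,k}(x+z)=\pi_{j,k}(z)+O(\norm z^{k+1})
\]
for a homogeneous polynomial $\pi_{j,k}$ of degree $k$, possibly zero. Sorted roots depend continuously on their power sums. It follows that the one-sided directional derivative $\mu(z)=\lambda'(x;z)$ exists, is nonincreasing on each block, and satisfies
\begin{equation}\label{eq:mu}
\lambda(x+z)=u+\mu(z)+o(\norm z),\qquad \pi_{j,k}(z)=\sum_{i\in B_j}\mu_i(z)^k.
\end{equation}
In particular, $\norm z_x^2:=\norm{\mu(z)}^2$ is a positive semidefinite quadratic form. We denote its kernel by $N_x$ and regard $\E_x=V/N_x$ as a Euclidean space with norm $\norm\cdot_x$.

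The next lemma replaces the majorization of the diagonal by the spectrum, on which \cite{Le,LT} rely. Its proof applies a root counting argument from the theory of microhyperbolic functions \cite[Section 8.7]{Ho} to sums of eigenvalues, a device used in \cite{BGLS}.

\begin{lemma}[Derivatives at nearby points]\label{lem:maj}
Let $z\in V$ and let $I\subseteq B_j$ have $k\geq1$ elements. Let $M$ be the sum of the $k$ largest numbers $\mu_i(z)$ with $i\in B_j$. Then
\[
\limsup_{y\to x,\ y\in U_0}\ \sum_{i\in I}D\lambda_i(y)z\leq M.
\]
\end{lemma}
\begin{proof}
Let $J$ range over the $n=\binom{r_j}{k}$ subsets of $B_j$ of size $k$, and put $m_J=\sum_{i\in J}\mu_i(z)$. The polynomial
\[
q(y,t)=\prod_J\Big(t-\sum_{i\in J}(\lambda_i(y)-\sigma_j)\Big)
\]
has analytic coefficients near $x$, which we extend holomorphically. Fix $b>M$. For real $y$ near $x$ and small $\eta,\zeta\in\mathbb C$, put $H_{y,\eta}(\zeta)=q(y+\zeta z,\eta+\zeta b)$. By \eqref{eq:mu},
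\begin{equation}\label{eq:H}
H_{x,\eta}(\zeta)=\prod_J\big(\eta+(b-m_J)\zeta\big)+O\big((|\eta|+|\zeta|)^{n+1}\big).
\end{equation}
So $H_{x,0}$ has a zero of order $n$ at the origin and no other zero in a small disc $|\zeta|\leq\delta$. Choose a ball $W$ around $x$ and $\epsilon>0$ such that $H_{y,\eta}$ has no zero on $|\zeta|=\delta$ whenever $y\in W$ and $|\eta|<\epsilon$. It then has exactly $n$ zeros in the disc.

If $\operatorname{Im}\eta>0$, none of these zeros is real, because $q$ is real-rooted at real points. Hence the number of zeros in the upper half of the disc is constant on the connected set
\[
W\times\{\eta\mid|\eta|<\epsilon,\ \operatorname{Im}\eta>0\}.
\]
For $y=x$ and $\eta=\mathrm i\tau$ with $\tau\downarrow0$, \eqref{eq:H} and Hurwitz's theorem show that the $n$ zeros are $-\mathrm i\tau/(b-m_J)+o(\tau)$. So this constant is zero.

Now let $y\in W\cap U_0$ be close enough to $x$ that $g(\zeta)=\sum_{i\in I}(\lambda_i(y+\zeta z)-\sigma_j)$ satisfies $|g(0)|<\epsilon$. The function $g$ extends holomorphically near $0$, and $q(y+\zeta z,g(\zeta))=0$. Suppose that $g'(0)>b$. For $\zeta=\mathrm i\tau$ with small $\tau>0$, the number $\eta=g(\zeta)-b\zeta$ satisfies $|\eta|<\epsilon$, $\operatorname{Im}\eta>0$ and $H_{y,\eta}(\zeta)=0$. This contradicts the previous paragraph, so $g'(0)\leq b$.
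\end{proof}

\subsection{Frames}

\begin{definition}[Frames]
The set $\J(x)$ consists of the maps $PL$, where $P\in\Pe(u)$ and $L=\lim D\lambda(y_n)$ for some sequence $y_n\to x$ in $U_0$.
\end{definition}

\begin{proposition}[Properties of frames]\label{prop:frames}
The map $\lambda$ is locally Lipschitz, $\J(x)$ is nonempty, and the following hold.
\begin{enumerate}[label=$(\roman*)$]
\item If $x_n\to x$ and $L_n\in\J(x_n)$, then $(L_n)$ is bounded and its cluster points lie in $\J(x)$.
\item For $L\in\J(x)$ and $z\in V$, we have $Lz\in\conv\{P\mu(z)\mid P\in\Pe(u)\}$.
\item For $L\in\J(x)$, $z\in V$ and $v\in\R^r_\geq$, we have
\[
\ip{\lambda(x)-v}{\lambda'(x;z)}\leq\ip{\lambda(x)-v}{Lz}.
\]
\item For each $z\in V$ there is a frame $(c_1,\dots,c_r)\in\J(x)$ such that
\[
D\pi_{j,k}(z)=k\sum_{i\in B_j}\mu_i(z)^{k-1}c_i\qquad\text{for all $j$ and all $k\geq1$.}
\]
For $k=1$, this identity holds for every frame at $x$.
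\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:maj} with $k=1$ shows that $D\lambda$ is bounded on $U_0$ near $x$, so $\J(x)\neq\emptyset$. A segment in $U$ with an endpoint in $U_0$ has only finitely many points outside $U_0$. Together with continuity, this gives the Lipschitz property. Item $(i)$ follows by a diagonal argument, since $\Pe(\lambda(x_n))\subseteq\Pe(u)$ for large $n$.

Differentiating on $U_0$ and taking limits, we obtain
\begin{equation}\label{eq:DPi}
D\Pi_{j,k}(y)=k\sum_{i\in B_j}(\lambda_i(y)-\sigma_j)^{k-1}c_i
\end{equation}
for all $y$ near $x$ and all $(c_1,\dots,c_r)\in\J(y)$. The case $y=x$, $k=1$ is the last assertion of $(iv)$. For the rest of $(iv)$, put $y=x+\tau z$, divide by $\tau^{k-1}$, and let $\tau\downarrow0$ along a sequence for which the chosen frames converge.

By $(iv)$ with $k=1$, the vectors $Lz$ and $\mu(z)$ have the same sum over each block. By Lemma~\ref{lem:maj}, each block of $Lz$ is therefore majorized by the same block of $\mu(z)$, and so it is a convex combination of permutations of that block. This proves $(ii)$.

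Finally, for $P\in\Pe(u)$ we have $\ip u{P\mu(z)}=\ip u{\mu(z)}$. The rearrangement inequality on each block gives $\ip v{P\mu(z)}\leq\ip v{\mu(z)}$. Thus $(ii)$ implies $(iii)$.
\end{proof}

By item $(ii)$, we have $\norm{Lz}\leq\norm z_x$. Hence the members of a frame vanish on $N_x$ and belong to $\E_x^*$. We call a frame \emph{independent} if its members are linearly independent, and \emph{orthonormal} if they are orthonormal in $\E_x^*$.

\begin{lemma}[Openness of the eigenvalue map]\label{lem:open}
Suppose that every frame at $x$ is independent. Then there is $\kappa>0$ such that, for all $y$ near $x$ and all $v\in\R^r_\geq$ near $u$, some $y'$ satisfies
\[
\lambda(y')=v,\qquad \kappa\norm{y'-y}\leq\norm{\lambda(y)-v}.
\]
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:frames}$(i)$, there are $\kappa>0$ and a closed ball $K$ around $x$ such that $\norm{L^*d}\geq2\kappa\norm d$ for all frames $L$ at points of $K$. Let $y'$ minimize $\norm{\lambda(\cdot)-v}+\kappa\norm{\cdot-y}$ over $K$. Then $\kappa\norm{y'-y}\leq\norm{\lambda(y)-v}$, so $y'$ is interior to $K$ when $(y,v)$ is near $(x,u)$.

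Suppose that $\lambda(y')\neq v$. Let $d$ be the unit vector along $\lambda(y')-v$ and let $L\in\J(y')$. Minimality and Proposition~\ref{prop:frames}$(iii)$ give $0\leq\ip d{Lz}+\kappa\norm z$ for all $z$. Thus $\norm{L^*d}\leq\kappa$, a contradiction.
\end{proof}

\section{Transfer principles for generalized subdifferentials}\label{sec:trans}

\subsection{The inner inclusion}

With Proposition~\ref{prop:frames} available, regular subgradients can be lifted by the argument of \cite{Le,LT}.

\begin{proposition}[The inner inclusion]\label{prop:inner}
If $f$ is symmetric and finite at $u$, then $T_x(\rsub f(u))\subseteq\rsub F(x)$.
\end{proposition}
\begin{proof}
Let $d\in\rsub f(u)$ and $L\in\J(x)$. Every $Pd$ with $P\in\Pe(u)$ is also in $\rsub f(u)$. By \eqref{eq:mu} and Proposition~\ref{prop:frames}$(ii)$,
\[
F(x+z)-F(x)\geq\max_{P\in\Pe(u)}\ip{Pd}{\mu(z)}+o(\norm z)\geq\ip d{Lz}+o(\norm z).\qedhere
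\]
\end{proof}

\subsection{The outer inclusion}

In a Jordan algebra, the opposite inclusion follows by restricting $F$ to the span of a frame, where it coincides with $f$. Such subspaces need not exist here. We use a quadratic penalty instead, in the spirit of \cite{DP}.

\begin{proposition}[Approximate outer inclusion]\label{prop:outer}
Let $f:\R^r\to\R\cup\{+\infty\}$ be symmetric and lower semicontinuous, and let $s\in\rsub F(x)$. There are $y_n\to x$, $v_n\to u$, $L_n\in\J(y_n)$ and $d_n\in\rsub f(v_n)$ such that $f(v_n)\to f(u)$ and $L_n^*d_n\to s$.
\end{proposition}
\begin{proof}
Choose a closed ball $K$ around $x$ and a $C^1$ function $\varphi$ with $\varphi(x)=F(x)$, $D\varphi(x)=s$ and $\varphi<F$ on $K\setminus\{x\}$. Let $(y_n,v_n)$ minimize
\[
f(v)+\frac n2\norm{\lambda(y)-v}^2-\varphi(y)
\]
subject to $y\in K$ and $\norm{v^\downarrow-u}\leq1$. Sorting $v$ does not increase the objective, so we take $v_n\in\R^r_\geq$.

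The minimum is at most $0$, and $f$ is bounded below on compact sets. Hence $\lambda(y_n)-v_n\to0$ and $f(v_n)\leq\varphi(y_n)$. By lower semicontinuity, every cluster point $\bar y$ of $(y_n)$ satisfies $F(\bar y)\leq\varphi(\bar y)$. Therefore $y_n\to x$, $v_n\to u$ and $f(v_n)\to f(u)$, and the constraints are eventually inactive.

Minimality in $v$ gives $d_n:=n(\lambda(y_n)-v_n)\in\rsub f(v_n)$. Take any $L_n\in\J(y_n)$. Minimality in $y$ and Proposition~\ref{prop:frames}$(iii)$ give
\[
D\varphi(y_n)z\leq\ip{d_n}{\lambda'(y_n;z)}\leq\ip{d_n}{L_nz}\qquad\text{for all }z\in V.
\]
The two ends are linear in $z$, so $L_n^*d_n=D\varphi(y_n)\to s$.
\end{proof}

\subsection{General formulae}

Consider the qualification condition
\begin{equation}\label{eq:Q}
d\in\hsub f(u),\quad L\in\J(x),\quad L^*d=0\quad\Longrightarrow\quad d=0. \tag{Q}
\end{equation}
It holds if $f$ is Lipschitz near $u$, and also if every frame at $x$ is independent.

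\begin{theorem}[Generalized subdifferentials over hyperbolic families]\label{th:general}
Let $f:\R^r\to\R\cup\{+\infty\}$ be symmetric, lower semicontinuous and finite at $u$, and assume \eqref{eq:Q}. Then
\[
T_x(\rsub f(u))\subseteq\rsub F(x)\subseteq\partial F(x)\subseteq T_x(\partial f(u)),\qquad
\hsub F(x)\subseteq T_x(\hsub f(u)).
\]
In particular, if $\rsub f(u)=\partial f(u)$, then \eqref{eq:T} holds for $\rsub$ and $\partial$. If $f$ is Lipschitz near $u$, then also $\partial_CF(x)\subseteq T_x(\partial_Cf(u))$.
\end{theorem}
\begin{proof}
The first inclusion is Proposition~\ref{prop:inner}. Let $s\in\partial F(x)$ or $s\in\hsub F(x)$, and apply Proposition~\ref{prop:outer} along a sequence defining $s$. After passing to a subsequence, we obtain $v_n\to u$ with $f(v_n)\to f(u)$, vectors $d_n\in\rsub f(v_n)$ and maps $L_n\to L\in\J(x)$ such that $L_n^*(t_nd_n)\to s$. Here $t_n=1$ or $t_n\downarrow0$, respectively.

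If $(t_nd_n)$ were unbounded, a cluster point of $d_n/\norm{d_n}$ would violate \eqref{eq:Q}. So $(t_nd_n)$ has a cluster point $d$. It lies in $\partial f(u)$ or $\hsub f(u)$, respectively, and $s=L^*d$.

For the last assertion, it is enough to show that $T_x(C)$ is convex when $C$ is compact, convex and $\Pe(u)$-invariant. The function $g(v)=\max_{d\in C}\ip d{v^\downarrow-u}$ is symmetric and Lipschitz. Near $u$ it equals $\max_{d\in C}\ip d{v-u}$, so $\rsub g(u)=\partial g(u)=C$. By the first part, $T_x(C)=\rsub(g\circ\lambda)(x)$, which is convex.
\end{proof}

\begin{corollary}[The $k$-th largest eigenvalue]
Let $B=\{a+1,\dots,b\}$ be the block containing $k$. Every element of $\partial\lambda_k(x)$ is a convex combination of at most $b-k+1$ of the members $c_i$, $i\in B$, of one frame at $x$. If $k=a+1$, all such combinations belong to $\rsub\lambda_k(x)$.
\end{corollary}
\begin{proof}
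Let $f(v)=v_k^\downarrow$. By \cite{Le} (see \cite[Proposition 22]{LT}), $\partial f(u)$ consists of the probability vectors supported on at most $b-k+1$ indices of $B$. It equals $\rsub f(u)$ if $k=a+1$. Now apply Theorem~\ref{th:general}.
\end{proof}

\subsection{Convex spectral functions of hyperbolic polynomials}

\begin{theorem}[Subdifferential and conjugate]\label{th:convex}
Let $p(y,t)=h(te-y)$ for a hyperbolic polynomial $h$. Let $f$ be symmetric, proper, lower semicontinuous and convex. Then, for all $x\in\dom F$ and $s\in V^*$,
\[
\partial F(x)=T_x(\partial f(\lambda(x))),\qquad
F^*(s)=\inf\{f^*(d)\mid L\in\J(0),\ L^*d=s\}.
\]
The infimum is attained when it is finite.
\end{theorem}
\begin{proof}
The map $\lambda$ is positively homogeneous and satisfies $\lambda(y+te)=\lambda(y)+t\one$. So every $L\in\J(y)$ satisfies $Ly=\lambda(y)$ and $Le=\one$, and belongs to $\J(0)$. Proposition~\ref{prop:frames}$(ii)$ at the origin now gives
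\begin{equation}\label{eq:max}
F(y)=\max_{L\in\J(0)}f(Ly).
\end{equation}
In particular, $F$ is convex, as was shown in \cite{BGLS}.

By averaging over permutations, some point $t\one$ lies in the relative interior of $\dom f$. The subspace $S$ parallel to the affine hull of $\dom f$ is permutation invariant. Thus $S\supseteq\one^\perp$ or $S\subseteq\R\one$.

\emph{Case $S\supseteq\one^\perp$.} We verify \eqref{eq:Q}. A vector $d\in\hsub f(u)$ is normal to $\dom f$ at $u$. If $L^*d=0$, evaluating at $e$ and $x$ gives $\ip d\one=\ip du=0$. So $\ip d\cdot$ attains its maximum over $\dom f$ at the relative interior point $t\one$, which implies $d\perp S$. Since $d\in\one^\perp\subseteq S$, we get $d=0$. Theorem~\ref{th:general} gives the formula for $\partial F(x)$.

\emph{Case $S\subseteq\R\one$.} Here $u$ is a multiple of $\one$, so $Lx=u$ for all $L\in\J(0)$ by Proposition~\ref{prop:frames}$(ii)$. Integrating, we get $\lambda(x+y)=u+\lambda(y)$ for all $y$. Hence $\J(x)=\J(0)$ and $F$ is constant on $x+N_0$.

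Any $s\in\partial F(x)$ therefore vanishes on $N_0$. So it is the derivative of the quadratic form $\frac12\norm{\lambda(\cdot)}^2$ at some point $y$. Thus $s=L^*d$, where $L\in\J(y)\subseteq\J(x)$ and $d=\lambda(y)$. Note that $\norm d$ is the norm of $s$ in $\E_0^*$. For every $\tau\in\R$,
\[
f(u+\tau\one)=F(x+\tau e)\geq f(u)+\tau\ip d\one,
\]
so $d\in\partial f(u)$. Proposition~\ref{prop:inner} gives the other inclusion.

We turn to the conjugate. By \eqref{eq:max}, $F^*(L^*d)\leq f^*(d)$ for all $L\in\J(0)$. Conversely, let $s\in\dom F^*$. Choose $s_n\to s$ in the relative interior of $\dom F^*$ with $F^*(s_n)\to F^*(s)$. Then $s_n\in\partial F(y_n)$ for some $y_n$. Write $s_n=L_n^*d_n$ as above. Since $L_ny_n=\lambda(y_n)$, Fenchel's equality gives $f^*(d_n)=F^*(s_n)$.

The sequence $(d_n)$ is bounded. In the second case this follows from the remark on $\norm d$. In the first case, $\ip{d_n}\one=s_n(e)$ and $f^*(d_n)$ are bounded, and $f$ is bounded above near $t\one$ in $t\one+\one^\perp$. These facts bound $d_n$. A cluster point $(L,d)$ then satisfies $L^*d=s$ and $f^*(d)\leq F^*(s)$.
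\end{proof}

For instance, taking $f$ to be the indicator function of $\R^r_+$ shows that the dual of the hyperbolicity cone $\{y\mid\lambda_r(y)\geq0\}$ is $T_0(\R^r_+)$.

\section{The converse of the transfer principle}\label{sec:conv}

The argument has three steps. We first compare symmetric functions with equal subdifferentials to show that frames are orthonormal. Orthonormal frames then turn $\E_x$ into a Jordan algebra. Finally, we remove all higher order terms of $p$ by a change of coordinates.

\subsection{Test functions}

Let $g(v)=\norm{v^\downarrow-u}$, so that $g\circ\lambda=\rho$. Near $u$ we have $g(v)=\norm{v-u}$. Thus $\partial g(u)$ is the unit ball and $\partial(-g)(u)$ is the unit sphere. The second construction below uses slowly turning spirals, a device familiar from John's work \cite{Jo}.

\begin{lemma}[Test functions]\label{lem:test}
\leavevmode
\begin{enumerate}[label=$(\roman*)$]
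\item Suppose that every $\lambda(y)$ has a repeated entry. There is a Lipschitz symmetric $f$ with $F=0$ and $\partial f(u)=\partial g(u)$. Moreover, there are points $v_n\to u$ with $f(v_n)>0$ and $0\in\partial f(v_n)$.
\item Suppose that some $\lambda(y)$ has distinct entries. Let $L\in\J(x)$ and $\norm d=1$. There is a Lipschitz symmetric $f$ with $f(u)=0$ and $\partial f(u)=\partial(-g)(u)$, which is smooth and negative on a punctured neighbourhood of $u$, with $\norm{\nabla f(v)}\to1$ as $v\to u$. Moreover, $F$ is smooth near points $y_n\to x$ such that $F(y_n)\neq0$ and $DF(y_n)\to\pm L^*d$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we use points $v_n$ in the interior of $\R^r_\geq$ with
\[
0<\norm{v_{n+1}-u}<\tfrac14\norm{v_n-u}.
\]
Around $v_n$ we take a closed ball $K_n$ of radius $\epsilon_n<\frac12\norm{v_n-u}$ contained in that interior. These balls are disjoint, and there are arbitrarily small spheres centred at $u$ that miss all of them.

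$(i)$ Take any such sequence and put
\[
f(v)=\sum_n\max\Big\{0,\frac{\epsilon_n^2-\norm{v^\downarrow-v_n}^2}{2\epsilon_n}\Big\}.
\]
This function is $1$-Lipschitz and vanishes on vectors with a repeated entry. Its gradients inside each $K_n$ fill the open unit ball, and $\nabla f(v_n)=0$. The assertions follow.

$(ii)$ Permuting $d$ if necessary, we may assume that $L=\lim D\lambda(y_n)$ with $y_n\in U_0$ and $y_n\to x$. The vectors $v_n=\lambda(y_n)$ have distinct entries. Since $\lambda$ is constant on no open set, we may perturb $y_n$ and pass to a subsequence so that the $v_n$ are as above.

Choose skew-symmetric matrices $A_n$ with operator norm at most $4$ and
\[
\exp(A_n)d=\pm\frac{v_n-u}{\norm{v_n-u}}.
\]
The sign is needed only for $r=1$, and we may assume that it is independent of $n$. Choose smooth functions $\chi_n$ on $[0,\infty)$ that equal $1$ near $0$, vanish on $[\epsilon_n/2,\infty)$, and satisfy $|\tau\chi_n'(\tau)|\leq1/n$. They exist because $1/\tau$ is not integrable at $0$. Put
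\[
\Theta(v)=v_n+\exp\big(\chi_n(\norm{v-v_n})A_n\big)(v-v_n)\qquad\text{for }v\in K_n,
\]
and let $\Theta$ be the identity elsewhere. Then $\Theta$ maps $K_n$ to itself, and on $K_n$ its derivative is within $4/n$ of an orthogonal matrix.

Let $f(v)=-\norm{\Theta(v^\downarrow)-u}$. It is Lipschitz, and it is smooth and negative on a punctured neighbourhood of $u$, with $\norm{\nabla f}\to1$. It agrees with $-g$ near each of the small spheres mentioned above. Hence $\rsub f(u)=\emptyset$ and $\partial f(u)$ is the whole unit sphere. Finally, $\nabla f(v_n)=\mp d$, so $DF(y_n)=\mp D\lambda(y_n)^*d$.
\end{proof}

We say that \emph{subdifferentials are determined at $x$} if
\[
\partial f_1(u)=\partial f_2(u)\quad\Longrightarrow\quad\partial(f_1\circ\lambda)(x)=\partial(f_2\circ\lambda)(x)
\]
for all continuous symmetric $f_1,f_2:\R^r\to\R$.

\begin{proposition}[Orthonormality of frames]\label{prop:ortho}
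If subdifferentials are determined at $x$, then every frame at $x$ is orthonormal.
\end{proposition}
\begin{proof}
\emph{Step 1: the function $\rho$.} We have $\partial(-g^\alpha)(u)=\emptyset$ for all $\alpha\in(0,1)$. So $\partial(-\rho^\alpha)(x)$ does not depend on $\alpha$. We claim that it is empty.

The analytic germ $\rho^2$ is nonzero. Let $n_0$ be its order at $x$, and let $\theta$ be an exponent in its {\L}ojasiewicz inequality. Take $0<\alpha<\min\{1,2/n_0,2(1-\theta)\}$. Where $\rho>0$, we have
\[
\norm{D(\rho^\alpha)}\geq c\,\rho^{\alpha-2+2\theta}
\]
for some $c>0$, and this tends to infinity as we approach $x$. A zero $y$ of $\rho$ maximizes $-\rho^\alpha$, so a regular subgradient there would force $\rho(y+z)^\alpha=o(\norm z)$. This is impossible for $y$ near $x$, where $\rho^2$ has order at most $n_0$. The claim follows.

Identify $V$ with $\E_x\oplus N_x$. By the splitting lemma, $\rho^2=\norm z_x^2+\gamma(w)$ in analytic coordinates $(z,w)$ centred at $x$ and tangent to the identity. Here $\gamma\geq0$. Suppose that $\gamma$ is nonzero, of order $n\geq3$, and choose $w_0$ at which its leading form is positive. At the points $(0,\tau w_0)$ with $\tau\downarrow0$,
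\[
\norm{D(\rho^{3/4})}=\tfrac38\,\gamma^{-5/8}\norm{D\gamma}=O(\tau^{3n/8-1})\to0.
\]
Then $0\in\partial(-\rho^{3/4})(x)$, contrary to the claim.

Hence $\rho=\norm z_x$ in these coordinates, and $\E_x\neq\{0\}$. Consequently, $\partial\rho(x)$ is the unit ball of $\E_x^*$ and $\partial(-\rho)(x)$ is its unit sphere.

\emph{Step 2: the frames.} Since $\partial\rho(x)\neq\{0\}$, the situation in Lemma~\ref{lem:test}$(i)$ cannot occur. Given $L\in\J(x)$ and a unit vector $d$, let $f$ be as in Lemma~\ref{lem:test}$(ii)$. One of $\pm L^*d$ lies in $\partial F(x)=\partial(-\rho)(x)$, so it has norm one. Therefore $L^*:\R^r\to\E_x^*$ is an isometry.
\end{proof}

\subsection{The tangent algebra}

We recover the product from a cubic form, as Tkachev \cite{Tk} does for the cubic eiconal equation. The passage from power associativity to the Jordan identity goes back to \cite{JNW}.

\begin{proposition}[The tangent algebra]\label{prop:alg}
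Suppose that every frame at $x$ is orthonormal. Then $\E_x$ is a direct sum $\E_1\oplus\cdots\oplus\E_m$ of Euclidean Jordan algebras of ranks $r_1,\dots,r_m$. For $z\in V$, the numbers $\mu_i(z)$ with $i\in B_j$ are the eigenvalues of the component $z_j\in\E_j$ of $z$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:frames}$(iv)$, the $\pi_{j,k}$ are constant along $N_x$. So they descend to $\E_x$, and so does $\mu$. Identify $\E_x^*$ with $\E_x$. Let $C$ be the symmetric trilinear form with $C(z,z,z)=\sum_j\pi_{j,3}(z)$, and define a product by
\[
\ip{z\circ z'}{z''}_x=C(z,z',z'').
\]
It is commutative, and its multiplication operators are self-adjoint. Summing Proposition~\ref{prop:frames}$(iv)$ over $j$, for $k=2$ and $k=3$, we find for each $z$ a frame with
\begin{equation}\label{eq:dec}
z=\sum_i\mu_i(z)c_i,\qquad z\circ z=\sum_i\mu_i(z)^2c_i.
\end{equation}

Now let $L=(c_1,\dots,c_r)$ be any frame at $x$, and let $z=\sum_id_ic_i$. Then $Lz=d$ and $\norm{\mu(z)}=\norm d$. Proposition~\ref{prop:frames}$(ii)$ and strict convexity of the Euclidean ball imply that $d=P\mu(z)$ for some $P\in\Pe(u)$.

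Thus $C(z,z,z)=\sum_id_i^3$ on the span of the frame. Differentiation gives $\ip{z\circ z}{c_i}_x=d_i^2$. On the other hand, \eqref{eq:dec} gives $\norm{z\circ z}_x^2=\sum_id_i^4$. Equality therefore holds in Bessel's inequality, and $z\circ z=\sum_id_i^2c_i$. Since $d$ is arbitrary, the $c_i$ are mutually orthogonal idempotents.

The element $e_j=\sum_{i\in B_j}c_i=\nabla\pi_{j,1}$ is the same for all frames. By \eqref{eq:dec}, the element $\sum_je_j$ is an identity, and $z^2\circ z^2=z\circ(z\circ z^2)$ for all $z$. Differentiating this last identity gives
\[
4M_{z^2}M_z=M_{z^3}+M_zM_{z^2}+2M_z^3.
\]
Subtracting the adjoint equation yields $5(M_{z^2}M_z-M_zM_{z^2})=0$. Hence $\E_x$ is a Euclidean Jordan algebra.

By \eqref{eq:dec}, minimal polynomials have degree at most $r$. The degree is $r$ for $\sum_id_ic_i$ with distinct $d_i$. So the rank is $r$, and our frames are Jordan frames. Finally, let $\E_j=\{z\mid e_j\circ z=z\}$. These are mutually annihilating subalgebras \cite[Proposition IV.1.1]{FK}. By \eqref{eq:dec}, they span $\E_x$, and $z_j=\sum_{i\in B_j}\mu_i(z)c_i$.
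\end{proof}

\subsection{A normal form}

Proposition~\ref{prop:alg} describes only the lowest order terms of the $p_j$. Higher order terms cannot be discarded in general. For example, the eigenvalues $y_1\pm\sqrt{y_2^2+y_3^4}$ agree to first order at the origin with $y_1\pm|y_2|$, yet they coincide on a line rather than a plane. The next result shows that independence of frames removes every obstruction.

\begin{theorem}[Local determinantal representation]\label{th:normal}
Suppose that every frame at $x$ is independent and that the conclusion of Proposition~\ref{prop:alg} holds. Then there is an analytic submersion $\Phi$ from a neighbourhood of $x$ into $\E_x$ such that $\lambda=\lambda_{\E_x}\circ\Phi$.
\end{theorem}
\begin{proof}
Translate $x$ to $0$, identify $V$ with $\E_x\oplus N_x$, and write $y=(z_1,\dots,z_m,w)$. Let $\det_j$ and $e_j$ be the determinant and the identity of $\E_j$, and put
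\[
q_j(y,t)=\det\nolimits_j(te_j-z_j).
\]
For each $n\geq1$, we construct a polynomial map $\psi_n(y)=y+O(\norm y^2)$ such that
\begin{equation}\label{eq:ind}
p_j(\psi_n(y),t)=q_j(y,t)+O(\norm{(y,t)}^{r_j+n})\qquad\text{for all }j.
\end{equation}
By \eqref{eq:mu}, we may take $\psi_1$ to be the identity.

Suppose that $\psi_n$ is given. Let $R_j(y,t)$ be the homogeneous part of degree $r_j+n$ of the left side of \eqref{eq:ind}. Since $p_j$ is monic of degree $r_j$ in $t$, the degree of $R_j$ in $t$ is less than $r_j$.

\emph{Step 1: $R_j(\bar y,\bar t)=0$ whenever $\bar t$ is a multiple eigenvalue of $\bar z_j$.} As $\tau\downarrow0$,
\[
\lambda(\psi_n(\tau\bar y))=u+\tau\mu(\bar y)+o(\tau),
\]
and $u+\tau\mu(\bar y)\in\R^r_\geq$. Since $\psi_n$ is a local diffeomorphism, Lemma~\ref{lem:open} provides points $y_\tau\to\bar y$ with
\[
\lambda(\psi_n(\tau y_\tau))=u+\tau\mu(\bar y).
\]
Two of the factors defining $p_j$ then vanish at $(\psi_n(\tau y_\tau),\tau\bar t)$. These factors are Lipschitz, so $p_j$ and all its first partial derivatives vanish there. Therefore the function
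\[
\tau^{-r_j}p_j(\psi_n(\tau y),\tau t)=q_j(y,t)+\tau^nR_j(y,t)+O(\tau^{n+1})
\]
vanishes at $(y_\tau,\bar t)$, together with its derivative in $(y,t)$. By analyticity, the error estimate holds in the $C^1$ norm on bounded sets.

The vanishing of the derivative gives $Dq_j(y_\tau,\bar t)=O(\tau^n)$. The {\L}ojasiewicz inequality for $q_j$ at $(\bar y,\bar t)$ then gives $q_j(y_\tau,\bar t)=o(\tau^n)$. The vanishing of the function now gives $R_j(y_\tau,\bar t)\to0$, as required.

\emph{Step 2: division.} Use $a=te_j-z_j$ as a variable in place of $z_j$. By Step 1, $R_j$ vanishes whenever $\nabla\det_j(a)=0$, whatever the values of the other variables. Apply Lemma~\ref{lem:div} to the coefficient of each monomial in those other variables. We obtain
\[
R_j(y,t)=\ip{\nabla\det\nolimits_j(a)}{\xi(y,t)}
\]
for a polynomial map $\xi$ with values in $\E_j$.

We must remove the dependence of $\xi$ on $t$. By \eqref{eq:adj}, every $b\in\E_j$ satisfies
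\[
\ip{\nabla\det\nolimits_j(a)}{tb}=\ip{\nabla\det\nolimits_j(a)}{z_j\circ b}+q_j(y,t)\tr b.
\]
Repeated use of this identity gives polynomials $\xi_j(y)$ and $Q(y,t)$ with
\[
R_j(y,t)=\ip{\nabla\det\nolimits_j(te_j-z_j)}{\xi_j(y)}+q_j(y,t)Q(y,t).
\]
Both $R_j$ and the first term on the right have degree less than $r_j$ in $t$, so $Q=0$. Taking homogeneous parts, we may assume that $\xi_j$ is homogeneous of degree $n+1$.

\emph{Step 3: correction.} Put $\psi_{n+1}(y)=\psi_n(y+\sum_j\xi_j(y))$. Up to terms of degree at least $r_j+2n$, this substitution turns $q_j$ into $q_j-R_j$ and leaves $R_j$ unchanged. Since $2n\geq n+1$, we obtain \eqref{eq:ind} for $n+1$.

\emph{Step 4: convergence.} The maps $\psi_n$ and $\psi_{n+1}$ agree up to degree $n$. Their formal limit $\psi$ satisfies $p_j(\psi(y),t)=q_j(y,t)$ for all $j$. Comparing coefficients of $t$ turns these identities into a finite analytic system for $\psi$. By Artin approximation, it has a convergent solution with $\psi(0)=0$ and $D\psi(0)=\mathrm{id}$.

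The $j$-th block of $\lambda(\psi(y))$ then consists of the eigenvalues of $\sigma_je_j+z_j$. So we may take $\Phi=\sum_j\sigma_je_j+\mathrm{pr}\circ\psi^{-1}$, where $\mathrm{pr}:V\to\E_x$ is the projection.
\end{proof}

\subsection{Main results}

\begin{theorem}[Exact transfer characterizes Euclidean Jordan algebras]\label{th:main}
For a hyperbolic family of degree $r$ and a point $x\in U$, the following are equivalent.
\begin{enumerate}[label=$(\roman*)$]
\item Subdifferentials are determined at $x$.
\item Every frame at $x$ is orthonormal.
\item There are a Euclidean Jordan algebra $\E$ of rank $r$ and an analytic submersion $\Phi$ from a neighbourhood of $x$ into $\E$ such that
\[
p(y,t)=\det(te-\Phi(y)).
\]
\item There is a neighbourhood of $x$ on which \eqref{eq:T} holds for every symmetric $f$ and every $\Diamond\in\{\rsub,\partial,\hsub\}$.
\end{enumerate}
In this case, \eqref{eq:T} also holds near $x$ for $\partial_C$, provided that $f$ is locally lower semicontinuous at the eigenvalue vector in question.
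\end{theorem}
\begin{proof}
Proposition~\ref{prop:ortho} shows that $(i)$ implies $(ii)$. Proposition~\ref{prop:alg} and Theorem~\ref{th:normal} show that $(ii)$ implies $(iii)$. Clearly $(iv)$ implies $(i)$.

Assume $(iii)$ and let $y$ be near $x$. We claim that the frames at $y$ are exactly the maps
\[
z\mapsto\big(\ip{c_i}{D\Phi(y)z}\big)_{i=1}^r,
\]
where $[c_1,\dots,c_r]$ is a Jordan frame with $\Phi(y)=\sum_i\lambda_i(y)c_i$. At points with distinct eigenvalues, this map is $D\lambda(y)$. Since Jordan frames form a compact set, every frame at $y$ has this form. Conversely, given such a Jordan frame, the elements $\Phi(y)-\tau\sum_ii\,c_i$ have distinct eigenvalues in the given order for $\tau>0$. Since $\Phi$ is a submersion, they have preimages tending to $y$ as $\tau\downarrow0$. This proves the claim.

In suitable analytic coordinates, $\Phi$ is a projection. Hence
\[
\Diamond F(y)=D\Phi(y)^*\,\Diamond(f\circ\lambda_\E)(\Phi(y))
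\]
for each of the four subdifferentials. Theorem~\ref{th:LT} now gives $(iv)$ and the last assertion.
\end{proof}

Lipschitz test functions alone would not suffice in $(i)$, as the example $r=1$, $\lambda(y)=y^3$, $x=0$ shows. They do suffice at the origin for hyperbolic polynomials, where the conclusion is also global.

\begin{corollary}[Characterization of Jordan determinants]\label{cor:global}
Let $h$ be hyperbolic with respect to $e$, with $h(e)=1$. The following are equivalent.
\begin{enumerate}[label=$(\roman*)$]
\item For Lipschitz symmetric $f$, the set $\partial F(0)$ depends only on $\partial f(0)$.
\item We have $h=\det\circ A$, where $A$ is a linear map onto a Euclidean Jordan algebra that sends $e$ to the identity.
\item The formula \eqref{eq:T} holds at every point, for every symmetric $f$ and every $\Diamond\in\{\rsub,\partial,\hsub\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
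At $x=0$ we have $\mu=\lambda$ and $\rho=\norm\cdot_0$. So the conclusion of Step 1 in the proof of Proposition~\ref{prop:ortho} holds automatically, and Step 2 uses only Lipschitz functions. Thus $(i)$ implies that all frames at $0$ are orthonormal. Proposition~\ref{prop:alg} gives $(ii)$, with $A$ the projection onto $\E_0$. Theorem~\ref{th:main} shows that $(ii)$ implies $(iii)$, which clearly implies $(i)$.
\end{proof}

\section{The KL-exponent of spectral functions}\label{sec:kl}

Let $f$ be finite at $u$ and let $\alpha\in[0,1)$. We say that $f$ has \emph{KL-exponent} $\alpha$ at $u$ if there are $c,\nu>0$ such that
\[
\dist(0,\partial f(v))\geq c\,(f(v)-f(u))^\alpha
\]
for all $v$ near $u$ with $f(u)<f(v)<f(u)+\nu$. For Euclidean Jordan algebras, this property transfers in both directions \cite[Theorem 28]{LT}.

\begin{theorem}[Transfer of the KL-exponent]\label{th:kl}
For a hyperbolic family and a point $x\in U$, the following are equivalent.
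\begin{enumerate}[label=$(\roman*)$]
\item Every frame at $x$ is independent.
\item For every $\alpha\in[0,1)$ and every lower semicontinuous symmetric $f:\R^r\to\R\cup\{+\infty\}$ finite at $u$, the function $F$ has KL-exponent $\alpha$ at $x$ if and only if $f$ has KL-exponent $\alpha$ at $u$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $(i)$. By Proposition~\ref{prop:frames}$(i)$, there is $C\geq1$ such that $C^{-1}\norm d\leq\norm{L^*d}\leq C\norm d$ for all frames $L$ at points $y$ near $x$. We claim that, for such $y\in\dom F$,
\begin{equation}\label{eq:slope}
C^{-1}\dist(0,\partial f(\lambda(y)))\leq\dist(0,\partial F(y))\leq C\dist(0,\partial f(\lambda(y))).
\end{equation}
The first inequality follows from Theorem~\ref{th:general}.

For the second, let $d\in\partial f(\lambda(y))$. Sorting a sequence that defines $d$, we find $v_n\in\R^r_\geq$ and $d_n\in\rsub f(v_n)$ with $v_n\to\lambda(y)$, $f(v_n)\to F(y)$ and $\norm{d_n}\to\norm d$. Lemma~\ref{lem:open} gives $y_n\to y$ with $\lambda(y_n)=v_n$. For $L_n\in\J(y_n)$, Proposition~\ref{prop:inner} gives $L_n^*d_n\in\rsub F(y_n)$. A cluster point of this sequence lies in $\partial F(y)$ and has norm at most $C\norm d$. This proves \eqref{eq:slope}.

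By Lemma~\ref{lem:open}, the continuous map $\lambda$ sends neighbourhoods of $x$ onto relative neighbourhoods of $u$ in $\R^r_\geq$. Together with \eqref{eq:slope} and the symmetry of $f$, this proves $(ii)$.

Now suppose that $L^*d=0$ for a frame $L$ at $x$ and a unit vector $d$. In the situation of Lemma~\ref{lem:test}$(i)$, the function $f$ given there has no KL-exponent at $u$, while $F=0$ has every exponent. Otherwise, take $f$ from Lemma~\ref{lem:test}$(ii)$. Since $\norm{\nabla f}\to1$, the function $f^2$ has KL-exponent $1/2$ at $u$. However,
\[
\frac{\norm{D(F^2)(y_n)}}{|F(y_n)|}=2\norm{DF(y_n)}\to0,
\]
so $F^2$ does not have KL-exponent $1/2$ at $x$. In both cases $(ii)$ fails.
\end{proof}

\begin{example}[Independent frames that are not orthonormal]
For $y\in\R^3$, write $(y_1,y_2)=(\varrho\cos\theta,\varrho\sin\theta)$ and let
\[
p(y,t)=(t-y_3)^3-3\varrho^2(t-y_3)-2\varrho^2y_1.
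\]
This comes from a hyperbolic cubic. Its eigenvalues are $y_3+2\varrho\cos\phi_k$, where $\phi_k=(\theta+2\pi k)/3$ and $k=0,1,2$. In the basis $(dy_3,d\varrho,\varrho\,d\theta)$, their derivatives are
\[
c_k=\big(1,\ 2\cos\phi_k,\ -\tfrac23\sin\phi_k\big).
\]
The determinant of these three vectors is a nonzero constant. So all frames are independent, and KL-exponents transfer at every point. On the other hand, $\norm y_0^2=3y_3^2+6\varrho^2$, and the squared dual norm of $c_k$ is $1-\frac{16}{27}\sin^2\phi_k$. By Theorem~\ref{th:main}, no rule determines $\partial F(0)$ from $\partial f(0)$.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{Ar} M. Artin. On the solutions of analytic equations. \emph{Invent. Math.}, 5, 1968.
\bibitem{Ba} M. Baes. Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. \emph{Linear Algebra Appl.}, 422, 2007.
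\bibitem{BGLS} H. H. Bauschke, O. G\"uler, A. S. Lewis, and H. S. Sendov. Hyperbolic polynomials and convex analysis. \emph{Canad. J. Math.}, 53, 2001.
\bibitem{Br} P. Br\"and\'en. Obstructions to determinantal representability. \emph{Adv. Math.}, 226, 2011.
\bibitem{Bro} M. D. Bronshtein. Smoothness of roots of polynomials depending on parameters. \emph{Siberian Math. J.}, 20, 1979.
\bibitem{BBC} H. T. B\`ui, M. N. B\`ui, and C. Clason. Variational analysis in spectral decomposition systems. arXiv:2510.11433, 2025.
\bibitem{DP} D. Drusvyatskiy and C. Paquette. Variational analysis of spectral functions simplified. \emph{J. Convex Anal.}, 25, 2018. arXiv:1506.05170.
\bibitem{FK} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Clarendon Press, 1994.
\bibitem{Gu} L. Gurvits. Combinatorics hidden in hyperbolic polynomials and related topics. arXiv preprint, 2004.
\bibitem{Ho} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
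\bibitem{JG} J. Jeong and M. S. Gowda. Transfer principles, Fenchel conjugate and subdifferential formulas in Fan--Theobald--von Neumann systems. arXiv:2307.08478, 2023.
\bibitem{Jo} F. John. Rotation and strain. \emph{Comm. Pure Appl. Math.}, 14, 1961.
\bibitem{JNW} P. Jordan, J. von Neumann, and E. Wigner. On an algebraic generalization of the quantum mechanical formalism. \emph{Ann. of Math.}, 35, 1934.
\bibitem{Le} A. S. Lewis. Nonsmooth analysis of eigenvalues. \emph{Math. Program.}, 84, 1999.
\bibitem{Lo} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES notes, 1965.
\bibitem{LT} B. F. Louren\c{c}o and A. Takeda. Generalized subdifferentials of spectral functions over Euclidean Jordan algebras. \emph{SIAM J. Optim.}, 30, 2020. arXiv:1902.05270.
\bibitem{PR} A. Parusi\'nski and A. Rainer. Perturbation theory of polynomials and linear operators. arXiv:2308.01299, 2023.
\bibitem{PSW} D. Plaumann, R. Sinn, and S. Weis. Kippenhahn's theorem for joint numerical ranges and quantum states. \emph{SIAM J. Appl. Algebra Geom.}, 5, 2021.
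\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Se} D. Serre. Weyl and Lidski\u{\i} inequalities for general hyperbolic polynomials. \emph{Chin. Ann. Math. Ser. B}, 30, 2009.
\bibitem{SF} A. Shapiro and M. K. H. Fan. On eigenvalue optimization. \emph{SIAM J. Optim.}, 5, 1995.
\bibitem{Tk} V. G. Tkachev. A Jordan algebra approach to the cubic eiconal equation. \emph{J. Algebra}, 419, 2014.
\end{thebibliography}

\end{document}
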